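\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xst}{x^{\star}}
\newcommand{\fst}{f_{\star}}
\newcommand{\Jinf}{J^{\infty}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\kb}{\boldsymbol{k}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Optimizing Optimizers:\\ Tight oracle complexity of regret-optimal algorithms}
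\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casgrain and Kratsios call an optimization algorithm regret-optimal if its path minimizes cumulative suboptimality plus the energy of its steps. This paper asks how many gradient evaluations it takes to find such a path. For smooth convex objectives, quadratic energy and horizon $T$, we show that the dimension-free complexity of coming within a factor $1+\eps$ of the optimal regret is $\Theta(T\eps^{-1/4})$ when $\eps\ge T^{-2}$, and $\Theta(T^{3/2}\log(2/(\eps T^2)))$ otherwise. For an infinite horizon and condition number $\kappa$, computing just the first step to relative accuracy $\eps\le\kappa^{-2}$ has complexity $\Theta(\kappa^{3/4}\log^2(1/\eps))$, although the objective itself can be minimized with $O(\kappa^{1/2}\log(1/\eps))$ evaluations. The gap disappears on quadratic objectives. Our lower bounds hold for randomized methods which are told the minimizer. Our upper bounds come from a deterministic method which sweeps back and forth along the path, and which achieves a speed-up that requires randomization on general finite sums.
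\end{abstract}

\section{Introduction}\label{sec:intro}

Take an objective $f$ on $\X=\R^d$, with minimizer $\xst$ and minimal value $\fst$, and an initial point $x\in\X$. \citet{CK} regard an algorithm as its sequence of iterates $\xb=\{x_t\}$, where $x_0=x$, and score it over a horizon $T\in\N\cup\{\infty\}$ by the \emph{regret}
\begin{equation}\label{eq:regret}
\mcR_T(\xb)=\sum_{t=1}^T\big(f(x_t)-\fst+\phi(\Delta x_{t-1})\big),\qquad \Delta x_t=x_{t+1}-x_t .
\end{equation}
A minimizer $\bar\xb$ of $\mcR_T$ is \emph{regret-optimal}, and $J^T(x)=\mcR_T(\bar\xb)$ is the \emph{value function}. We work in the following setting throughout.

\begin{assumption}\label{ass:main}
The penalty is $\phi=\frac12\|\cdot\|^2$. The objective belongs to the class $\F$ of convex functions which attain their minimum and have a $1$-Lipschitz gradient.
\end{assumption}

After a linear change of variables, this covers any positive-definite quadratic $\phi$ relative to which $f$ is $1$-smooth. We write $\F_\kappa$ for the $\kappa^{-1}$-strongly convex members of $\F$.

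When $T=\infty$, the regret-optimal algorithm is gradient descent on the value function, $\bar x_{t+1}=\bar x_t-\nabla\Jinf(\bar x_t)$, and \citet{CK} show that it converges at accelerated rates. Each of its steps, however, depends on $f$ along the whole future path. It is therefore natural to ask what the meta-optimization problem costs in the currency used for ordinary optimization. \emph{How many gradients of $f$ are needed to optimize the optimizer, and is this more than is needed to optimize $f$?}

To make the question precise, we define a \emph{planner} as a measurable, possibly randomized procedure which receives $x$ and the parameters of the problem, makes at most $N$ adaptive queries $y\mapsto(f(y),\nabla f(y))$, and returns an answer. Queries may be placed anywhere and incur no regret. The \emph{complexity} of a task over a class of objectives is the least $N$ such that, in every dimension, some planner succeeds with probability at least $\frac12$ on each instance. Our main task is to return an \emph{$\eps$-optimal} algorithm, meaning one with
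\[
\mcR_T(\xb)\le(1+\eps)\,J^T(x).
\]

\subsection*{Summary of Main Contributions}

Section~\ref{sec:complexity} determines the complexity of this task up to absolute constants for finite horizons. It does the same for the evaluation of $\nabla\Jinf$ at high accuracy. The results are collected in Table~\ref{tab:main}. Section~\ref{sec:upper} presents the deterministic planner which attains the upper bounds. Section~\ref{sec:lower} constructs the objectives behind the lower bounds. These are single convex functions which hide many independent optimization problems along their regret-optimal path.

\subsection{Related Work}

\citet{CK} propose an online scheme for learning $\nabla\Jinf$ and test it numerically, but do not bound the number of gradients that a given accuracy requires. Other optimal-control formulations of optimization appear in \citet{TRRB} and \citet{MKK}. We are not aware of earlier lower bounds for the query complexity of minimizing~\eqref{eq:regret}.

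Two upper bounds follow from existing methods. First, \eqref{eq:regret} is the offline problem of online optimization with switching costs, to which \citet{LQL} apply Nesterov's method at $T$ gradients per iteration. In our setting this approach costs $O(T^2\log(1/\eps))$ queries. Second, in the norm defined by the path energy, $\mcR_T$ is a finite sum with $m=T$ terms and condition number of order $T^2$. Accelerated variance reduction \citep{SZ,LZ,AZ} therefore gives a randomized planner with $O(T^{3/2}\log(T/\eps))$ queries. Our planner improves on this by a factor of at least $\sqrt T$ at fixed accuracy, and uses no randomness at any accuracy.

The closest work is that of \citet{WS}. For sums of $m$ terms with condition number $\varkappa\gg m$, they show that the randomized complexity is $\sqrt{m\varkappa}$ and the deterministic complexity is $m\sqrt\varkappa$, up to logarithms. With our parameters the latter is $T^2$, so our planner has to exploit the arrangement of the terms along a path. Their lower bounds do not transfer to our problem, in which every term is the same function $f$ and a query is not addressed to any one term.

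We borrow several ideas. Giving each subproblem its own random subspace comes from \citet{WS}. Smoothed maxima of affine functions with hidden directions come from \citet{NY}, \citet{GN} and \citet{DG}. Perturbing a strongly convex function on disjoint caps is standard in metric entropy bounds \citep{Br}. On the algorithmic side, we use a separate averaged query point for each term as in \citet{LZ}, a storage function argument in the spirit of \citet{HL}, and a partition of unity as in subspace correction methods \citep{TX}.

\subsection{Notation, Definitions and Conventions}

Bold symbols denote paths. The \emph{energy} of a path is $\|\yb\|_E^2=\sum_{t=1}^T\|\Delta y_{t-1}\|^2$. A function is \emph{$h$-smooth} if its gradient is $h$-Lipschitz. The \emph{Moreau envelope} of a finite convex function $g$ is $x\mapsto\min_y\{g(y)+\frac12\|x-y\|^2\}$. It is convex and $1$-smooth, and its gradient is $x-y$, where the minimizer $y$ is called the \emph{proximal point} of $x$. The letters $c,C$ denote positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute. Proofs are given in the appendix.

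\section{The Complexity of Regret-Optimality}\label{sec:complexity}

We start with a finite horizon, where strong convexity is not needed.

\begin{theorem}\label{thm:finite}
There is $\eps_0>0$ such that, for all integers $T\ge64$ and all $0<\eps\le\eps_0$, the complexity of finding an $\eps$-optimal algorithm over $\F$ is
\[
\Theta\left(T\,\min\big\{\eps^{-1/4},T^{1/2}\big\}\,\log\Big(2+\frac1{\eps T^2}\Big)\right).
\]
The upper bound is attained by a deterministic planner which uses only gradients, and holds for all $T\ge1$ and $\eps\le1$. The lower bound holds for randomized planners which are given $\xst$ and $\fst$.
\end{theorem}

Thus each iterate costs $\eps^{-1/4}$ gradients, until this number reaches $\sqrt T$ and convergence becomes linear. In particular, consider any scheme which evaluates at most $q$ gradients per iteration, as the online meta-optimization scheme of \citet{CK} does for a constant $q$. However it is parametrized, its worst-case regret is at least $1+cq^{-4}$ times the optimum once $T\ge Cq^2$.

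For an infinite horizon, the first step alone is as expensive as the entire path.

\begin{theorem}\label{thm:infinite}
There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $0<\eps\le\kappa^{-2}$, each of the following tasks has complexity $\Theta\big(\kappa^{3/4}\log^2(1/\eps)\big)$ over $\F_\kappa$.
\begin{enumerate}[i.]
\item Find $\nu\in\X$ with $\|\nu-\nabla\Jinf(x)\|\le\eps\|\nabla\Jinf(x)\|$.
\item Given $\xst$, find an $\eps$-optimal algorithm for $T=\infty$.
\end{enumerate}
The upper bounds are deterministic. The lower bounds hold for randomized planners which are given $\xst$ and $\fst$.
\end{theorem}

The minimizer is supplied in the second task because a path of finite regret has to converge to it. Since $f\in\F_\kappa$ can be minimized with $O(\sqrt\kappa\log(1/\eps))$ queries \citep{Nes}, optimizing the optimizer is strictly harder in both $\kappa$ and $\eps$. For minimization, the worst case is already attained by quadratics. Here it is not.

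\begin{lemma}\label{lem:quadratic}
Over quadratic objectives, the task of Theorem~\ref{thm:finite} has complexity $O(T\log(2/\eps))$, and those of Theorem~\ref{thm:infinite} have complexity $O(\sqrt\kappa\log(1/\eps))$.
\end{lemma}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Task & Objectives & Accuracy & Queries & Reference\\ \midrule
path, $T<\infty$ & $\F$ & $\eps\ge T^{-2}$ & $\Theta(T\eps^{-1/4})$ & Thm.~\ref{thm:finite}\\
path, $T<\infty$ & $\F$ & $\eps\le T^{-2}$ & $\Theta(T^{3/2}\log(2/(\eps T^2)))$ & Thm.~\ref{thm:finite}\\
path, $T<\infty$ & quadratics in $\F$ & any & $O(T\log(2/\eps))$ & Lem.~\ref{lem:quadratic}\\
step or path, $T=\infty$ & $\F_\kappa$ & $\eps\le\kappa^{-2}$ & $\Theta(\kappa^{3/4}\log^2(1/\eps))$ & Thm.~\ref{thm:infinite}\\
step or path, $T=\infty$ & quadratics in $\F_\kappa$ & $\eps\le\kappa^{-2}$ & $O(\kappa^{1/2}\log(1/\eps))$ & Lem.~\ref{lem:quadratic}\\
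\bottomrule
\end{tabular}
\caption{Number of queries needed to compute regret-optimal algorithms.}
\label{tab:main}
\end{table}

The exponents have a simple interpretation. Divide the horizon into $n$ windows. Displacing the path by $z$ on one window costs energy of order $\|z\|^2/T$, while $f$ contributes curvature up to $T/n$ there. Each window can therefore hold a problem of condition number $T^2/n$, and solving all of them takes $T\sqrt n$ queries. Convexity limits their combined effect on the regret to a fraction $n^{-2}$, which leads to $n=\min\{\eps^{-1/2},T\}$.

\section{Computing Regret-Optimal Algorithms}\label{sec:upper}

Let $T<\infty$. We first reduce the number of iterates to be computed. For $n$ a power of two, the \emph{nodes} of level $n$ are $0$, $T$, and, for each $b\ge0$, those $t\le T$ in $[2^b,2^{b+1})$ which are divisible by $\max\{1,2^b/n\}$. A \emph{cell} is the interval between consecutive nodes, and $\E_n$ is the set of paths from $x$ which are affine on every cell. Writing $\mathcal I_n$ for piecewise affine interpolation from the nodes, define
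\begin{equation}\label{eq:surrogate}
P_n(\xb)=\tfrac12\|\xb\|_E^2+\sum_{t=1}^T(\mathcal I_nF)_t=\tfrac12\|\xb\|_E^2+\sum_{\text{nodes }t\ge1}\omega_tF_t,\qquad F_t=f(x_t)-\fst .
\end{equation}
Here $\omega_t$ is the mean length of the two cells adjacent to $t$, where the missing cell to the right of $T$ is assigned length one.

\begin{lemma}\label{lem:mesh}
For $\xb\in\E_n$ we have $\xb\in\E_{2n}$ and $\mcR_T(\xb)\le P_{2n}(\xb)\le P_n(\xb)$. Moreover, $\min_{\E_n}P_n\le(1+\frac1{4n^2})J^T(x)$, and $P_n=\mcR_T$ if $n\ge T$.
\end{lemma}

We minimize $P_n$ using a subroutine for the following problem. We are given integers $0=t_0<t_1<\dots<t_m$ and convex $h$-smooth functions $g_1,\dots,g_m$ on $\X$, where $h\ge1$ and $g_j(0)=0$. For $\yb\in\X^m$, with $y_0=0$, put
\begin{equation}\label{eq:local}
g(\yb)=\sum_{j=1}^m g_j(y_j),\qquad \|\yb\|_\circ^2=\sum_{j=1}^m\frac{\|y_j-y_{j-1}\|^2}{t_j-t_{j-1}} .
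\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$t_1,\dots,t_m$, $\nabla g_1,\dots,\nabla g_m$, $h$}
$K\leftarrow\lceil2\sqrt{ht_m}\rceil$, \quad $z_j,q_j,\gamma_j,Y_j\leftarrow0$ for all $j$\;
\For{$k\leftarrow1$ \KwTo $2K$}{
 \For{$j=1,\dots,m$ if $k$ is odd, and $j=m,\dots,1$ if $k$ is even,}{
  $\hat w\leftarrow z_j+(-1)^kq_j-t_j\gamma_j$\;
  $\gamma\leftarrow\frac1{K+1}\nabla g_j\big((Y_j+\hat w)/(K+1+k)\big)$\;
  $w\leftarrow\hat w-2t_j(\gamma-\gamma_j)$\;
  $z_i\leftarrow z_i-\min\{t_i,t_j\}\gamma$ for all $i$\;
  $Y_j\leftarrow Y_j+w$, \quad $q_j\leftarrow q_j-(-1)^kt_j\gamma$, \quad $\gamma_j\leftarrow\gamma$\;
 }
 \lIf{$k=2r$ is even}{$\Yb^r\leftarrow(Y_1,\dots,Y_m)$}
}
\Return{$\yb=\frac1{2K(K+1)}\sum_{r=1}^K\Yb^r$}
\caption{Back-and-Forth Sweeps}
\label{alg:sweep}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} evaluates each $\nabla g_j$ exactly $2K=O(\sqrt{ht_m})$ times, and its output satisfies
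\[
2g(\yb)+\tfrac1{16}\|\yb\|_\circ^2\le g(\vb)+\|\vb\|_\circ^2\qquad\text{for all }\vb\in\X^m .
\]
\end{lemma}

The sum $g$ can have smoothness of order $mht_m$ in the norm $\|\cdot\|_\circ$, so the lemma saves a factor $\sqrt m$ over Nesterov's method. The saving comes from passing each gradient at once to the shared path $\zb$. The difficulty is that neighbouring nodes then see $\zb$ at different moments, so that their running sums $Y_j$ form a jagged path. With alternating sweeps, the jaggedness is essentially the alternating sum of gradients $q_j$. Feeding $q_j$ back into the queries keeps this sum small.

Applying the subroutine on overlapping blocks of nodes gives a contraction.

\begin{lemma}\label{lem:contract}
From any $\xb\in\E_n$, one can deterministically compute $\xb^+\in\E_n$ with
\[
P_n(\xb^+)-\min_{\E_n}P_n\le(1-c)\big(P_n(\xb)-\min_{\E_n}P_n\big)
\]
using $O(T\sqrt{\min\{n,T\}})$ gradients of $f$. If $n\ge T$ and $f\in\F_\kappa$, then $O(T\kappa^{1/4})$ gradients suffice.
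\end{lemma}

\section{Hard Objectives}\label{sec:lower}

Fix an integer $\tau\ge16$ and a horizon $4\tau\le T\le\infty$, and set $\sigma=\tau^{-2}$. Write the points of $\X=\R\times\R^{d-1}$ as $y=(y^{(1)},y^\perp)$, and take the initial point $x_0=(1,0)$. Our objective $f$ will be the Moreau envelope of $\frac\sigma2\|\cdot\|^2+\psi$, for a small perturbation $\psi\ge0$ with $\psi(0)=0$. Then
\begin{equation}\label{eq:lift}
\begin{gathered}
\mcR_T(\xb)=\min_{\yb}\Big\{Q(\xb,\yb)+\sum_{t=1}^T\psi(y_t)\Big\},\\
Q(\xb,\yb)=\frac12\sum_{t=1}^T\big(\|\Delta x_{t-1}\|^2+\|x_t-y_t\|^2+\sigma\|y_t\|^2\big).
\end{gathered}
\end{equation}
The minimizer $(\xb^0,\yb^0)$ of $Q$ from $x_0$ moves along the first axis. We write $y^0_t=(u_t,0)$, where $u_t$ is positive and decreasing.

We place one subproblem at each of the times $\tau<t_1<\dots<t_n\le T-\tau$. Let $w>0$ be such that the numbers $u_\tau,u_{t_1},\dots,u_{t_n},0$ are at least $w$ apart. Choose $\lambda\in(0,\frac12]$, weights $\lambda_1,\dots,\lambda_n\in[0,\lambda]$ and an even integer $K$, and set
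\[
a=\frac{\sigma w^2}{64},\qquad a_k=a(1-\lambda)^{3(k-1)},\qquad \zeta_k=\sqrt{a_k/\lambda},\qquad R^2=n\sum_{k=1}^K\zeta_k^2 .
\]
Let $v_{i,k}$, for $i\le n$ and $k\le K$, be orthonormal vectors orthogonal to the first axis. With $B_i=\{y:y^{(1)}=u_{t_i},\ \|y^\perp\|\le R\}$, define
\begin{equation}\label{eq:hard}
\begin{aligned}
e_{i,k}(y)&=1-\ip{v_{i,k}}{y}/\zeta_k, &\quad \ell_{i,k}&=a_ke_{i,k}+\lambda_i\sum_{j<k}a_je_{i,j},\\
D_i(y)&=\tfrac\sigma4\operatorname{dist}(y,B_i)^2, & \psi&=\max\Big\{0,\ \max_{i,k}\,(\ell_{i,k}-D_i)\Big\}.
\end{aligned}
\end{equation}
We call $\ell_{i,k}-D_i$ the \emph{piece} $(i,k)$. The pieces with first index $i$ form a bump on the axis near $u_{t_i}$, which a path can avoid by moving sideways by $z_i=\sum_k\zeta_kv_{i,k}$. Away from the axis, many bumps can contribute to the same gradient. The main property of the construction is that a query nevertheless reveals at most one new vector $v_{i,k}$.

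\begin{lemma}\label{lem:info}
The objective $f$ belongs to $\F_{2\tau^2+1}$ and has $\xst=0$ and $\fst=0$. Fix $\eta>0$ and a finite $H\le T$, let $d$ be sufficiently large, and draw the family $(v_{i,k})$ uniformly at random. If a planner makes at most $nK/4$ queries and returns $x_1,\dots,x_H$, then with probability at least $\frac34$ there is a set $I$ of at least $n/2$ indices such that
\[
|\ip{v_{i,k}}{x_t}|\le\eta\|x_t\|\qquad\text{for all }i\in I,\ k>K/2,\ t\le H .
\]
\end{lemma}

At high accuracy we place a bump at every step of a long time interval. The regret-optimal algorithm can then be identified exactly.

\begin{lemma}\label{lem:high}
Let $M\ge1$ be an integer, let $(M+3)\tau\le T\le\infty$, and let $K\ge\sqrt\tau$ be even. Put $\delta=c\,e^{-2M-12K/\sqrt\tau}$, with $c$ sufficiently small. Over $\F_{2\tau^2+1}$, a planner which is given $\xst$ and $\fst$ needs more than $M\tau K/4$ queries
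\begin{enumerate}[i.]
\item to find an $\eps$-optimal algorithm, if $\eps\le\delta\tau^{-2}$;
\item to find $\nabla\Jinf(x)$ to relative accuracy $\eps$, if $T=\infty$ and $\eps\le\delta\tau^{-3}$.
\end{enumerate}
\end{lemma}

At lower accuracy we use fewer and wider bumps.

\begin{lemma}\label{lem:low}
Let $\tau\ge C$, $4\tau\le T\le5\tau$ and $1\le n\le\tau$. If $\eps\le cn^{-2}$, then a planner which is given $\xst$ and $\fst$ needs more than $c\tau\sqrt n$ queries to find an $\eps$-optimal algorithm over $\F$.
\end{lemma}

\section{Discussion}

Minimization requires information about an objective near one point, whereas regret-optimality requires it along a curve. Our results show that convexity does little to relate different parts of this curve: at high accuracy, each iterate can pose its own optimization problem. On a quadratic all iterates share one Hessian, so experiments on quadratics can understate the cost of learning an optimizer.

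We have not optimized the constants, and the lower bounds require large dimension. We have also left open the infinite-horizon complexity for $\eps>\kappa^{-2}$, and the case of non-quadratic penalties. Finally, Lemma~\ref{lem:sweep} allows a different function at each node. It would be interesting to know for which coupling graphs other than paths a deterministic method can match randomized variance reduction.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{AZ} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.
\bibitem[Bronshtein(1976)]{Br} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.
\bibitem[Casgrain and Kratsios(2021)]{CK} P.~Casgrain and A.~Kratsios. Optimizing optimizers: Regret-optimal gradient descent algorithms. arXiv:2101.00041, 2021.
\bibitem[Diakonikolas and Guzm\'an(2020)]{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.
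\bibitem[Guzm\'an and Nemirovski(2015)]{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
\bibitem[Hu and Lessard(2017)]{HL} B.~Hu and L.~Lessard. Dissipativity theory for Nesterov's accelerated method. In \emph{ICML}, 2017.
\bibitem[Lan and Zhou(2018)]{LZ} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171, 2018.
\bibitem[Li et~al.(2018)]{LQL} Y.~Li, G.~Qu and N.~Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.
\bibitem[Mudrik et~al.(2026)]{MKK} L.~Mudrik, I.~Kaminer and P.~P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
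\bibitem[Nesterov(2004)]{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Shalev-Shwartz and Zhang(2016)]{SZ} S.~Shalev-Shwartz and T.~Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. \emph{Mathematical Programming}, 155, 2016.
\bibitem[Tai and Xu(2002)]{TX} X.-C. Tai and J.~Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. \emph{Mathematics of Computation}, 71, 2002.
\bibitem[Tzen et~al.(2023)]{TRRB} B.~Tzen, A.~Raj, M.~Raginsky and F.~Bach. Variational principles for mirror descent and mirror Langevin dynamics. arXiv:2303.09532, 2023.
\bibitem[Woodworth and Srebro(2016)]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016. arXiv:1605.08003.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

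The following facts are standard, and several appear in \citet{CK}.

\begin{lemma}\label{lem:aux}
Let $f\in\F$ and $T\in\N\cup\{\infty\}$. There is a unique regret-optimal algorithm $\bar\xb$ from $x$, and the following hold.
\begin{enumerate}[i.]
\item $\mcR_T(\xb)-J^T(x)\ge\frac12\|\xb-\bar\xb\|_E^2\ge\frac1{2t}\|x_t-\bar x_t\|^2$ for all $\xb$ from $x$ and $1\le t\le T$.
\item If $T<\infty$ and $\bar x_{T+1}=\bar x_T$, then $\bar x_{t+1}-2\bar x_t+\bar x_{t-1}=\nabla f(\bar x_t)$ for $1\le t\le T$.
\item $J^T$ is non-decreasing in $T$, and $\frac12(f(x)-\fst)\le J^1(x)\le\Jinf(x)\le\frac12\|x-\xst\|^2$.
\item $\Jinf$ is convex and $1$-smooth, and $\nabla\Jinf(x)=x-\bar x_1$ for $T=\infty$. If $f\in\F_\kappa$, then $\|x-\xst\|^2\le4\kappa\Jinf(x)$ and $\Jinf(x)\le4\kappa\|\nabla\Jinf(x)\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
On paths of finite energy from $x$, the functional $\mcR_T$ is lower semi-continuous and $1$-strongly convex in $\|\cdot\|_E$. It equals $\frac12\|x-\xst\|^2$ on the path which jumps to $\xst$. This gives existence, uniqueness, the last bound in \emph{iii}, and, with Cauchy--Schwarz, \emph{i}. Property \emph{ii} is the first-order condition. Monotonicity in $T$ holds because the summands are non-negative.

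Smoothness gives $\frac12\|\nabla f(y)\|^2\le f(y)-\fst$, and hence
\[
f(x)-\fst\le f(y)-\fst+\tfrac12\|\nabla f(y)\|^2+\|x-y\|^2\le2(f(y)-\fst)+\|x-y\|^2 .
\]
Minimizing over $y$ completes \emph{iii}.

The function $\Jinf$ is convex as a partial minimum of a jointly convex functional. By dynamic programming it is the Moreau envelope of $f-\fst+\Jinf$, with proximal point $\bar x_1$. For $f\in\F_\kappa$, property \emph{iii} gives $\|x-\xst\|^2\le4\kappa\Jinf(x)$. Combining this with $\Jinf(x)\le\|\nabla\Jinf(x)\|\,\|x-\xst\|$ proves the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}

These proofs use the lemmas of Sections~\ref{sec:upper} and~\ref{sec:lower}, which are proved independently in the next two appendices.

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
\emph{Upper bound.} We first find $\xb\in\E_1$ with $P_1(\xb)\le2J^T(x)$, by passing through the horizons $1,2,4,\dots,T$. At horizon one the constant path suffices, by Lemma~\ref{lem:aux}-\emph{iii}. Suppose that we have such a path for $T'=2^k$, and extend it constantly to $T''=\min\{2T',T\}$. Since $\omega_{T'}\ge T'/4$, this multiplies $P_1$ by at most five, so the new value is at most $10J^{T''}(x)$. By Lemma~\ref{lem:mesh} the minimum is at most $\frac54J^{T''}(x)$. Hence $O(1)$ applications of Lemma~\ref{lem:contract} restore the bound $2J^{T''}(x)$. The total cost is $O(T)$.

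Next, suppose that $\xb\in\E_n$ satisfies $P_n(\xb)\le(1+n^{-2})J^T(x)$. By Lemma~\ref{lem:mesh}, the gap of $\xb$ for $P_{2n}$ is at most $n^{-2}J^T(x)$, and $\min P_{2n}\le(1+\frac1{16n^2})J^T(x)$. Reducing the gap by the factor $\frac3{16}$ takes $O(1)$ contractions and establishes the same property at level $2n$.

We continue up to the first level $n\ge\min\{\eps^{-1/2},T\}$. The costs grow geometrically and sum to $O(T\min\{\eps^{-1/4},T^{1/2}\})$. If $n\ge\eps^{-1/2}$, we are done. Otherwise $n\ge T$, so $P_n=\mcR_T$ and the relative gap is at most $T^{-2}$. A further $O(\log(2+1/(\eps T^2)))$ contractions, each costing $O(T^{3/2})$, reduce it to $\eps$.

\emph{Lower bound.} Put $\tau=\lfloor T/4\rfloor$ and let $c_1$ be a small absolute constant. If $\eps\tau^2\le c_1$, take
\[
M=1,\qquad K=2\big\lfloor\tfrac1{48}\sqrt\tau\,\log(1/(\eps\tau^2))\big\rfloor
\]
in Lemma~\ref{lem:high}-\emph{i}. Then $K\ge\sqrt\tau$ and $\delta\ge c(\eps\tau^2)^{1/2}\ge\eps\tau^2$, and $\tau K/4$ has the claimed order.

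If $\eps\tau^2>c_1$, the logarithm in the theorem is bounded. For $\eps_0$ small enough, $\tau>(c_1/\eps_0)^{1/2}$ is large enough for Lemma~\ref{lem:low}, which we apply with $n=\min\{\tau,\lfloor c\,\eps^{-1/2}\rfloor\}\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}
\begin{proof}
\emph{Upper bound.} Set $\alpha=\eps^2/(32\kappa)$, define $\theta>0$ by $\cosh\theta=1+1/\kappa$, and let
\[
H=\lceil\theta^{-1}\log(8\kappa/\alpha)\rceil=O(\sqrt\kappa\log(1/\eps)).
\]
Let $\bar\xb$ be regret-optimal for the horizon $H$, and put $d_t=\|\bar x_t-\xst\|^2$. By Lemma~\ref{lem:aux}-\emph{ii}, $d_{H+1}=d_H$ and
\[
d_{t+1}-2d_t+d_{t-1}\ge2\ip{\bar x_t-\xst}{\nabla f(\bar x_t)}\ge2d_t/\kappa\qquad(1\le t\le H).
\]
By backward induction, both $d_t$ and $d_t-d_{t+1}$ dominate the corresponding quantities for the sequence $d_H\cosh(\theta(H+\frac12-t))/\cosh(\theta/2)$, which satisfies the recursion with equality. Using Lemma~\ref{lem:aux}-\emph{iv}, we obtain $d_H\le2e^{-\theta H}d_0\le\alpha\Jinf(x)$.

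The constant path has regret at most $2HJ^H(x)$. Starting from it, $O(\log(2H^2/\alpha))=O(\log(1/\eps))$ contractions give an $(\alpha/H)$-optimal path $\xb$ for the horizon $H$. Each costs $O(H\kappa^{1/4})$ queries by Lemma~\ref{lem:contract}, for a total of $O(\kappa^{3/4}\log^2(1/\eps))$.

By Lemma~\ref{lem:aux}-\emph{i}, $\|x_H-\bar x_H\|^2\le2\alpha\Jinf(x)$, so $\frac12\|x_H-\xst\|^2\le3\alpha\Jinf(x)$. Setting $x_t=\xst$ for $t>H$ therefore gives a $4\alpha$-optimal path for $T=\infty$, which solves the second task. The vector $\nu=x-x_1$ is computed without $\xst$, and by Lemma~\ref{lem:aux}-\emph{i} and~\emph{iv} it satisfies
\[
\|\nu-\nabla\Jinf(x)\|^2\le8\alpha\Jinf(x)\le\eps^2\|\nabla\Jinf(x)\|^2 .
\]

\emph{Lower bound.} Put $L=\log(1/\eps)$, $\tau=\lfloor\sqrt\kappa/2\rfloor$, $M=\lfloor L/32\rfloor$ and $K=2\lfloor\sqrt\tau L/384\rfloor$. For $\kappa$ large we have $\F_{2\tau^2+1}\subseteq\F_\kappa$, $\tau\ge16$, $M\ge1$ and $K\ge\sqrt\tau$. Since $\eps\le\tau^{-4}$, we also have $\delta\tau^{-3}\ge c\,\eps^{1/8}\eps^{3/4}\ge\eps$. Both parts of Lemma~\ref{lem:high} apply, and $M\tau K/4\ge c\kappa^{3/4}L^2$.
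\end{proof}

\subsection{Proof of Lemma~\ref{lem:quadratic}}
\begin{proof}
On an $L$-smooth convex function, $k$ steps of Nesterov's method started at distance $D$ from a minimizer leave a gap of at most $CLD^2/k^2$, and the coefficients of the method depend only on $L$ \citep{Nes}. In the energy norm, $\mcR_T$ is $(1+T^2)$-smooth and $1$-strongly convex, and the constant path has $D^2\le2J^T(x)$. Restarting every $O(T)$ steps thus gives an $\eps$-optimal path after $O(T\log(2/\eps))$ steps.

Let $A=\nabla^2f$. At the path $x_t=x+y_t$, the gradient of $\mcR_T$ in the energy inner product has entries $y_t+\sum_s\min\{s,t\}(\nabla f(x)+Ay_s)$. After $k$ steps, each $y_t$ is therefore a known linear combination of the vectors $A^j\nabla f(x)$, $j<k$. These vectors cost one query each, since $Av=\nabla f(x+v)-\nabla f(x)$. This proves the first claim.

For the second, use the reduction to the horizon $H$ from the previous proof, and repeat the argument in the inner product $\sum_t\ip{y_t}{y_t'}$. There $\mcR_H$ is $5$-smooth and $\kappa^{-1}$-strongly convex, so every $O(\sqrt\kappa)$ steps halve the gap.
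\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:mesh}}
\begin{proof}
The sets of nodes are nested, and for $\xb\in\E_n$ the map $t\mapsto f(x_t)$ is convex on each cell. This gives the first claim. If $n\ge T$, every integer in $[0,T]$ is a node, which gives the last.

For the remaining claim, let $F_t=f(\bar x_t)-\fst$, with $F_{T+1}=F_T$. Convexity and Lemma~\ref{lem:aux}-\emph{ii} give $\mu_s:=F_{s+1}-2F_s+F_{s-1}\ge\|\nabla f(\bar x_s)\|^2\ge0$. Hence
\[
F_t=F_T+\sum_{s=1}^T\mu_s(s-t)_+
\]
is a non-negative combination of a constant and of hinge functions. Interpolation is exact for the hinge at $s$ unless $s$ is interior to a cell $[p,q]$, in which case $q-p\le p/n$ and $s-1\ge p$. The interpolation error of that hinge, summed over $t$, is then
\[
\frac{(s-p)(q-s)}2\le\frac{p^2}{8n^2}\le\frac1{4n^2}\cdot\frac{s(s-1)}2=\frac1{4n^2}\sum_{t=1}^T(s-t)_+ .
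\]
Thus $\sum_t(\mathcal I_nF)_t\le(1+\frac1{4n^2})\sum_tF_t$. Since interpolation does not increase energy, we conclude that $P_n(\mathcal I_n\bar\xb)\le(1+\frac1{4n^2})J^T(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}
\begin{proof}
Write $\beta=1/(K+1)$ and $A_k=K+1+k$. A superscript $r$ denotes the value of a variable after sweep $2r$.

\emph{Step 1: a storage function.} Fix $\vb$ and define
\[
\Phi=\tfrac12\|\zb-\vb\|_\circ^2+\sum_{j=1}^m\Big(\frac{\|q_j\|^2}{2t_j}+\frac{t_j}2\|\gamma_j\|^2\Big).
\]
Consider the visit to node $j$ in sweep $k$. In terms of the values before the visit,
\begin{equation}\label{eq:w}
w=\big[z_j-\tfrac12t_j\gamma\big]+\big[(-1)^kq_j-\tfrac12t_j\gamma\big]+\big[t_j(\gamma_j-\gamma)\big].
\end{equation}
The $\circ$-inner product of the path $(\min\{t_i,t_j\}\gamma)_i$ with any $\yb$ equals $\ip{\gamma}{y_j}$. The visit therefore changes the three kinds of terms in $\Phi$ by
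\[
-\ip{\gamma}{z_j-\tfrac12t_j\gamma-v_j},\qquad-\ip{\gamma}{(-1)^kq_j-\tfrac12t_j\gamma},\qquad-\ip{\gamma}{t_j(\gamma_j-\gamma)}-\tfrac{t_j}2\|\gamma-\gamma_j\|^2 .
\]
The total change is
\begin{equation}\label{eq:storage}
-\ip{\gamma}{w-v_j}-\tfrac{t_j}2\|\gamma-\gamma_j\|^2 .
\end{equation}
Let $l\le g_j$ be the affine tangent to $g_j$ at the query point $(Y_j+\hat w)/A_k$. Its slope is $\gamma/\beta$. By smoothness,
\begin{align*}
A_k\,g_j\Big(\frac{Y_j+w}{A_k}\Big)&\le A_{k-1}\,l\Big(\frac{Y_j}{A_{k-1}}\Big)+l(w)+\frac h{2A_k}\|w-\hat w\|^2\\
&\le A_{k-1}\,g_j\Big(\frac{Y_j}{A_{k-1}}\Big)+g_j(v_j)+\frac1\beta\ip{\gamma}{w-v_j}+\frac{2ht_j^2}{A_k}\|\gamma-\gamma_j\|^2 .
\end{align*}
Multiply by $\beta$ and add~\eqref{eq:storage}. The inner products cancel. The squared terms have a non-positive sum, because $4ht_j\le K^2\le A_k/\beta$. Summing over the first $2r$ sweeps gives
\[
\beta A_{2r}\,g(\Yb^r/A_{2r})+\Phi^r\le2r\beta\,g(\vb)+\tfrac12\|\vb\|_\circ^2 .
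\]
Set $N_r^2=\|\zb^r\|_\circ^2+\sum_j(\|q^r_j\|^2/t_j+t_j\|\gamma^r_j\|^2)$. As $\Phi^r\ge\frac14N_r^2-\frac12\|\vb\|_\circ^2$, we obtain
\begin{equation}\label{eq:round}
\beta A_{2r}\,g(\Yb^r/A_{2r})+\tfrac14N_r^2\le2r\beta\,g(\vb)+\|\vb\|_\circ^2 .
\end{equation}

\emph{Step 2: the energy of $\Yb^r$.} For odd $k$, let $L_{j,k}$ and $R_{j,k}$ be the values of $z_j$ just before and just after the visit to $j$ in sweep $k$. For even $k$, exchange the two. In both cases $R_{j,k}-L_{j,k}=(-1)^kt_j\gamma$, so that
\[
\sum_{k\le2r}(L_{j,k}-R_{j,k})=q_j^r .
\]
We now sum~\eqref{eq:w} over $k\le2r$. The first bracket equals $\frac12(L_{j,k}+R_{j,k})$. The second is $(-1)^k$ times the mean of the values of $q_j$ before and after the visit, and it telescopes to $\frac12q_j^r$. The third telescopes to $-t_j\gamma_j^r$. Hence
\begin{equation}\label{eq:Y}
Y_j^r=\sum_{k\le2r}L_{j,k}-t_j\gamma_j^r=\sum_{k\le2r}R_{j,k}+q_j^r-t_j\gamma_j^r .
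\end{equation}
Let all variables with node index $0$ be zero. Then $L_{j,k}-R_{j-1,k}$ is the value of $z_j-z_{j-1}$ when sweep $k$ passes between these two nodes. A visit to a node $i<j$ does not change $z_j-z_{j-1}$. This value is therefore the one held at the start of the sweep if $k$ is odd, and at its end if $k$ is even. Using the first form of~\eqref{eq:Y} for $j$ and the second for $j-1$, we find
\[
Y_j^r-Y_{j-1}^r=\sum_{s=1}^r\big[(z_j^{s-1}-z_{j-1}^{s-1})+(z_j^s-z_{j-1}^s)\big]-q_{j-1}^r-t_j\gamma_j^r+t_{j-1}\gamma_{j-1}^r .
\]
Since $t_j-t_{j-1}\ge1$ and $3\sqrt{t_m}\le2K$, it follows that
\begin{equation}\label{eq:energy}
\|\Yb^r\|_\circ\le2\sum_{s\le r}N_s+3\sqrt{t_m}\,N_r,\qquad\text{and so}\qquad\|\yb\|_\circ^2\le\Big(\frac2K\sum_{r=1}^KN_r\Big)^2\le\frac4K\sum_{r=1}^KN_r^2 .
\end{equation}

\emph{Step 3: averaging.} Average~\eqref{eq:round} over $r=1,\dots,K$. The right-hand side becomes $g(\vb)+\|\vb\|_\circ^2$. Since $\sum_rA_{2r}=2K(K+1)$, Jensen's inequality bounds the first term on the left from below by $2g(\yb)$. By~\eqref{eq:energy}, the second is at least $\frac1{16}\|\yb\|_\circ^2$.
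\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}
\begin{proof}
For the first claim put $\tau=\infty$. For the second, let $\tau$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$.

Call $\vb$ a \emph{displacement} if $v_0=0$ and $\vb$ is affine on cells. There are known vectors $p_t$ such that $\ip{\xb}{\vb}_E=\sum_t\ip{p_t}{v_t}$ for all displacements, the sum being over the nonzero nodes. Hence
\[
P_n(\xb+\vb)-P_n(\xb)=\tfrac12\|\vb\|_E^2+g(\vb),\qquad g(\vb)=\sum_tg_t(v_t),
\]
where $g_t(v)=\omega_t(f(x_t+v)-f(x_t))+\ip{p_t}{v}$. Let $\vb^*$ be the optimal displacement and $G=P_n(\xb)-\min P_n$ the gap. Writing $\|\vb\|_*^2=\|\vb\|_E^2+\tau^{-2}\sum_{t=1}^T\|v_t\|^2$, strong convexity gives, in both cases,
\begin{equation}\label{eq:gap}
g(\vb^*)\le-G,\qquad\|\vb^*\|_*^2\le2G .
\end{equation}

\emph{Blocks.} Define $s_{-1}=0$, $s_0=1$, $\tau_b=\min\{s_b,\tau\}$ and $s_{b+1}=s_b+\tau_b$. Then $\tau_b/2\le s_b-s_{b-1}\le\tau_b$, and every $s_b\le T$ is a node. For each $b\ge0$ with $s_{b-1}<T$, let $\chi_b$ be the hat function on $[s_{b-1},s_{b+1}]$ with $\chi_b(s_b)=1$, and let $I_b$ be the set of nonzero nodes in this interval. The $\chi_b$ sum to one on $[1,T]$.

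Translate $I_b$ so that its first node lies at $\tau_b$. Its last node then lies at or before $3\tau_b$. Let $\|\cdot\|_b$ be the resulting norm~\eqref{eq:local}, and let $\yb^b$ be the output of Algorithm~\ref{alg:sweep} for the functions $\chi_b(t)g_t$, $t\in I_b$.

These functions are $h_b$-smooth, where $h_b=\max\{1,s_b/n\}$ in the first case and $h_b=1$ in the second. Moreover $|I_b|=O(\tau_b/h_b)$, so block $b$ costs $O(\tau_b^{3/2}h_b^{-1/2})$ queries. As $\sum_b\tau_b=O(T)$, the total is $O(T\sqrt{\min\{n,T\}})$ in the first case and $O(T\sqrt\tau)$ in the second.

\emph{Gluing.} Let $\yb$ be the displacement with nodal values $y_t=\sum_b\chi_b(t)y_t^b$. We claim that, for absolute constants $C_1,C_2\ge1$ and every displacement $\vb$,
\begin{equation}\label{eq:glue}
\|\yb\|_E^2\le C_1\sum_b\|\yb^b\|_b^2,\qquad\sum_b\|\vb\|_b^2\le C_2\|\vb\|_*^2 .
\end{equation}
For the first bound, the cell $[0,1]$ contributes $\|y_1^0\|^2\le\|\yb^0\|_0^2$. On any other cell $[s,t]$ at most two hats are nonzero, and for each of them $s,t\in I_b$ and
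\[
\|\chi_b(t)y_t^b-\chi_b(s)y_s^b\|\le\|y_t^b-y_s^b\|+\frac{2(t-s)}{\tau_b}\|y_s^b\|,\qquad\|y_s^b\|^2\le3\tau_b\|\yb^b\|_b^2 .
\]
The cells of block $b$ have total length at most $2\tau_b$. Squaring, dividing by $t-s$ and summing gives the first bound.

For the second bound, each cell lies in at most two blocks, so
\[
\sum_b\|\vb\|_b^2\le2\|\vb\|_E^2+\|v_1\|^2+\sum_{b\ge1}\|v_{s_{b-1}}\|^2/\tau_b .
\]
The sets $S_b=\N\cap(s_{b-2},s_{b-1}]$ are disjoint and have between $\tau_b/4$ and $\tau_b$ elements. For $t\in S_b$ we have $\|v_{s_{b-1}}\|^2\le2\|v_t\|^2+2\tau_b\sum_{s\in S_b}\|\Delta v_{s-1}\|^2$. Averaging over $t$ and using $\tau_b^{-2}\le t^{-2}+\tau^{-2}$ gives
\[
\frac{\|v_{s_{b-1}}\|^2}{\tau_b}\le\sum_{t\in S_b}\Big(8(t^{-2}+\tau^{-2})\|v_t\|^2+2\|\Delta v_{t-1}\|^2\Big).
\]
Hardy's inequality $\sum_t\|v_t\|^2/t^2\le4\|\vb\|_E^2$ now completes~\eqref{eq:glue}.

\emph{Descent.} By convexity, $g_t(y_t)\le\sum_b\chi_b(t)g_t(y_t^b)$. Summing Lemma~\ref{lem:sweep} over the blocks and putting $c_1=1/(16C_1)$, we get
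\[
2g(\yb)+c_1\|\yb\|_E^2\le g(\vb)+C_2\|\vb\|_*^2 .
\]
Take $\vb=\vb^*/(4C_2)$. By~\eqref{eq:gap}, convexity and $g(0)=0$, the right-hand side is at most $-G/(8C_2)$. Hence $\xb^+=\xb+c_1\yb$ satisfies
\[
P_n(\xb^+)-P_n(\xb)\le\frac{c_1}2\big(2g(\yb)+c_1\|\yb\|_E^2\big)\le-\frac{c_1}{16C_2}\,G .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

We first record some properties of the construction. Define $\theta\in[\frac1{2\tau},\frac1\tau]$ by $4\sinh^2(\theta/2)=\sigma/(1+\sigma)$. The first-order conditions for $Q$ give $x_t^0=(1+\sigma)y_t^0$ and
\[
u_t=\frac{\cosh(\theta(T+\frac12-t))}{(1+\sigma)\cosh(\theta(T+\frac12))},\qquad
u_t-u_{t+1}=\frac{2\sinh(\theta/2)\sinh(\theta(T-t))}{(1+\sigma)\cosh(\theta(T+\frac12))},
\]
with $u_t=e^{-\theta t}/(1+\sigma)$ when $T=\infty$. Consequently,
\begin{equation}\label{eq:base}
u_t\ge\tfrac12e^{-t/\tau},\qquad\frac{e^{-t/\tau}}{4\tau}\le u_t-u_{t+1}\le\frac1\tau\qquad(t\le T-\tau).
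\end{equation}
Moving linearly to the origin in $\tau$ steps shows that $Q^0:=Q(\xb^0,\yb^0)\le1/\tau$.

Since $a_k\le a(1-\lambda)^{k-1}$, we have $a_k+\lambda\sum_{j<k}a_j\le a$. It follows that
\begin{equation}\label{eq:inactive}
\max_ke_{i,k}(y)\le1\quad\text{and}\quad|y^{(1)}-u_{t_i}|\ge w\quad\Longrightarrow\quad\max_k\ell_{i,k}(y)\le a<D_i(y).
\end{equation}
Finally, the functions $m_{i,k}=\lambda_i\sum_{j\le k}a_je_{i,j}$ satisfy
\begin{equation}\label{eq:average}
m_{i,0}=0,\qquad\ell_{i,k}=a_ke_{i,k}+m_{i,k-1},\qquad m_{i,k}=(1-\lambda_i)m_{i,k-1}+\lambda_i\ell_{i,k}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
The function $\|y\|^2-\operatorname{dist}(y,B_i)^2$ is a supremum of affine functions. Hence $\frac\sigma2\|\cdot\|^2+\psi$ is a maximum of finitely many differentiable $\frac\sigma2$-strongly convex functions, and its Moreau envelope lies in $\F_{2\tau^2+1}$. By~\eqref{eq:inactive} we have $\psi(0)=0$, so $\xst=0$ and $\fst=0$.

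\emph{Step 1: the proximal point.} Let $x\in\X$ have proximal point $y$. There are weights $\pi_{i,k}\ge0$, of sum at most one, such that
\[
x=(1+\sigma)y+\sum_{i,k}\pi_{i,k}\big(\nabla\ell_{i,k}-\nabla D_i(y)\big).
\]
The vector $\nabla D_i(y)^\perp$ is $y^\perp$ times a number in $[0,\sigma/2]$. Since $a_k/\zeta_k=\lambda\zeta_k$, every $\nabla\ell_{i',k'}$ has inner product with $v_{i,k}$ in $[-\lambda\zeta_k,0]$. Thus, for some $\beta\ge1$, we have $\beta\ip{v_{i,k}}{y}-\ip{v_{i,k}}{x}\in[0,\lambda\zeta_k]$. In particular,
\begin{equation}\label{eq:prox}
|\ip{v_{i,k}}{x}|\le\tfrac14\lambda\zeta_K\quad\Longrightarrow\quad1-\tfrac54\lambda\le e_{i,k}(y)\le1+\tfrac14\lambda .
\end{equation}

\emph{Step 2: one vector per query.} For $\kb\in\{0,\dots,K\}^n$, let $f^{\kb}$ be the objective obtained by keeping only the pieces with $k\le k_i$. It depends only on the vectors $v_{i,k}$ with $k\le k_i$, which we call \emph{revealed}. A \emph{successor} of $\kb$ is obtained by increasing at most one entry by one.

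There is $R'$, independent of $d$ and of the vectors, such that all pieces are negative on $\{\|y\|\ge R'/2\}$. We claim that if
\begin{equation}\label{eq:good}
\|x\|\ge R'\qquad\text{or}\qquad|\ip{v_{i,k}}{x}|\le\tfrac14\lambda\zeta_K\ \text{ for all $i$ and all }k>k_i,
\end{equation}
then $f$ and $f^{\kb'}$ have the same value and gradient at $x$ for some successor $\kb'$ of $\kb$.

In the first case, the proximal point is $x/(1+\sigma)$ whichever pieces are kept, and the claim holds. In the second case, let $y$ be the proximal point for $f$, and call a piece \emph{active} if it equals $\psi$ at $y$. All functions below are evaluated at $y$. For $k_i<k<K$, \eqref{eq:prox} and $\lambda\le\frac12$ give
\[
\ell_{i,k+1}-\ell_{i,k}=a_{k+1}e_{i,k+1}-(1-\lambda_i)a_ke_{i,k}\le(1-\lambda)a_k\big[(1-\lambda)^2(1+\tfrac14\lambda)-(1-\tfrac54\lambda)\big]<0 .
\]
So no piece with $k>k_i+1$ is active.

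Suppose that the piece $(i,k)$ with $k=k_i+1$ is active. Put $Z=\psi+D_i$ and $\omega=(1-\lambda_i)^{k-1}>0$. Since $\ell_{i,j}\le Z$ for all $j$, \eqref{eq:average} gives $m_{i,k-1}\le(1-\omega)Z$. Also $a_ke_{i,k}\le2a\omega$. Therefore
\[
Z=\ell_{i,k}\le(1-\omega)Z+2a\omega ,
\]
so that $D_i\le Z\le2a$ and $|y^{(1)}-u_{t_i}|\le w/\sqrt8<w/2$. This can hold for at most one $i$, and so some successor $\kb'$ keeps every active piece. Deleting inactive pieces does not change $\psi$ near $y$. By convexity, $y$ is also the proximal point for $f^{\kb'}$, which proves the claim.

\emph{Step 3: adaptive planners.} Condition on the randomness of the planner, and assume that it makes exactly $N\le nK/4$ queries. For each of the at most $(n+1)^N$ sequences of successors $0=\kb^0,\kb^1,\dots,\kb^N$, consider the simulated run in which query $s$ is answered using $f^{\kb^s}$. The planner may be defined arbitrarily on inconsistent transcripts.

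In such a run, query $s$ is a function of the vectors revealed by $\kb^{s-1}$, and the outputs are functions of those revealed by $\kb^N$. Conditionally on the revealed vectors, any other vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-1-nK$. For the query or output $x$ in question, Markov's inequality gives
\[
\mathbb P\big(|\ip vx|>\eta\|x\|\big)\le\frac1{\eta^2(d-1-nK)} .
\]
The number of these events, over all simulated runs, does not depend on $d$. For large $d$, none of them occurs with probability at least $\frac34$.

We may assume that $\eta\le\lambda\zeta_K/(4R')$. On the event above, every simulated query then satisfies~\eqref{eq:good}. By Step 2 and induction on $s$, the true run coincides with one of the simulated runs. In that run $\sum_ik_i^N\le nK/4$, so at least $n/2$ indices have $k_i^N\le K/2$. These indices form $I$.
\end{proof}

In the next two proofs we suppose that a planner succeeds with at most $nK/4$ queries. Since $\frac12+\frac34>1$, there is then an outcome in which it succeeds and the conclusion of Lemma~\ref{lem:info} holds. An $\eps$-optimal path with $\eps\le1$ has regret at most one by Lemma~\ref{lem:aux}-\emph{iii}, and hence $\|x_t\|\le1+\sqrt{2t}$. By the choice of $\eta$, we can therefore make the inner products in Lemma~\ref{lem:info} as small as we wish.

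\subsection{Proof of Lemma~\ref{lem:high}}
\begin{proof}
Take $n=M\tau$, $t_i=\tau+i$, $w=e^{-M-1}/(4\tau)$ and $\lambda=2/\sqrt\tau$. By~\eqref{eq:base}, this $w$ is admissible and $|u_t-u_{t_i}|\ge w$ whenever $t\ne t_i$. Since $1-\lambda\ge e^{-2\lambda}$,
\begin{equation}\label{eq:aK}
a_K\ge c\,\tau^{-4}e^{-2M-12K/\sqrt\tau}.
\end{equation}

\emph{The weights.} Let $(\boldsymbol\xi^i,\boldsymbol\upsilon^i)$ minimize $Q$ over pairs of real sequences with $\xi_0=0$ and $\upsilon_{t_i}=1$, and let $\rho_i/2$ be the minimum. The minimizer is unique, and by truncation its entries lie in $[0,1]$. Taking both sequences to be the tent of height one and half-width $\tau$ at $t_i$ shows that $\rho_i\le2/\tau+2\tau\sigma=\lambda^2$. We set $\lambda_i=\rho_i/\lambda\le\lambda$.

At the minimizer, the partial derivatives of $Q$ in all free variables vanish. By Euler's identity, the derivative in $\upsilon_{t_i}$ is $\rho_i$. This reads $1+\sigma-\xi^i_{t_i}=\rho_i$, so $\xi^i_{t_i}\ge\frac34$. For $1\le t<t_i$, the first-order conditions give $\xi^i_{t+1}+\xi^i_{t-1}=2\cosh(\theta)\,\xi^i_t$. Hence
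\begin{equation}\label{eq:xi}
\xi^i_1=\xi^i_{t_i}\,\frac{\sinh\theta}{\sinh(\theta t_i)}\ge\frac{c\,e^{-M}}\tau .
\end{equation}

\emph{The regret-optimal path.} Recall that $z_i=\sum_k\zeta_kv_{i,k}$, and put
\[
\bar x_t=x_t^0+\sum_i\xi_t^iz_i,\qquad\bar y_t=y_t^0+\sum_i\upsilon_t^iz_i .
\]
At this pair, the gradient of $Q$ in $y_{t_i}$ is $\rho_iz_i$, and its gradients in all other variables with $t\ge1$ vanish. We have $e_{i,k}(\bar y_t)=1-\upsilon_t^i\le1$. By~\eqref{eq:inactive}, all pieces with first index $i$ are therefore negative at $\bar y_t$ when $t\ne t_i$.

At $t=t_i$ we have $e_{i,k}(\bar y_t)=0$ and $\bar y_t\in B_i$. These pieces then vanish, so they are active, and $\nabla D_i(\bar y_t)=0$. By~\eqref{eq:average}, $m_{i,K}$ is a convex combination of $0,\ell_{i,1},\dots,\ell_{i,K}$, and its gradient is $-\lambda_i\lambda z_i=-\rho_iz_i$.

Consequently, the convex function $\frac\sigma2\|\cdot\|^2+\psi$ has the subgradient $\sigma\bar y_t-\rho_iz_i$ at $\bar y_t$ if $t=t_i$, and the subgradient $\sigma\bar y_t$ if $t$ is none of the $t_i$. Thus zero is a subgradient at $(\bar\xb,\bar\yb)$ of the jointly convex functional in~\eqref{eq:lift}, and $\bar\xb$ is regret-optimal. When $T=\infty$, all pairs of finite cost are square-summable, which justifies summing the subgradient inequalities over $t$.

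\emph{Proof of i.} Apply Lemma~\ref{lem:info} with $H=t_n$. For $i\in I$ and $k>K/2$ we have $\ip{v_{i,k}}{\bar x_{t_i}}\ge\frac34\zeta_K$, and we may assume that $|\ip{v_{i,k}}{x_{t_i}}|\le\frac14\zeta_K$. We use Lemma~\ref{lem:aux}-\emph{i}, then Cauchy--Schwarz in each direction $v_{i,k}$, and then the bounds $t_i\le2n$ and $K/2\ge1/\lambda$. This gives
\[
\mcR_T(\xb)-J^T(x_0)\ge\sum_{i\in I}\sum_{k>K/2}\frac{\ip{v_{i,k}}{x_{t_i}-\bar x_{t_i}}^2}{2t_i}\ge\frac{\zeta_K^2}{32\lambda}=\frac{\tau a_K}{128}.
\]
Evaluating~\eqref{eq:lift} at $(\xb^0,\yb^0)$ gives $J^T(x_0)\le Q^0+na\le2/\tau$. By~\eqref{eq:aK}, the relative gap exceeds $\delta\tau^{-2}$, which is a contradiction.

\emph{Proof of ii.} Regard $x_1=x_0-\nu$ as the output, with $H=1$. Since $\|\nabla\Jinf(x_0)\|\le1$, a successful answer has $\|x_1-\bar x_1\|\le\eps$ and $\|x_1\|\le3$. For $i\in I$ and $\eta$ small, \eqref{eq:aK} and~\eqref{eq:xi} give
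\[
\|x_1-\bar x_1\|\ge\ip{v_{i,K}}{\bar x_1-x_1}\ge\tfrac12\xi_1^i\zeta_K\ge\tfrac12\xi_1^i\sqrt{a_K}>\delta\tau^{-3},
\]
which is again a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:low}}
\begin{proof}
Let $\Lambda$ be a large absolute constant and assume that $\tau\ge16\Lambda^2$. With $h=\lfloor\tau/n\rfloor\ge\tau/(2n)$, take
\[
t_i=\tau+ih,\qquad w=\frac h{30\tau},\qquad\lambda=\frac{\Lambda\sqrt n}\tau\le\frac14,\qquad\lambda_i=0,\qquad K=2\lceil1/\lambda\rceil .
\]
This $w$ is admissible by~\eqref{eq:base}. We have $a_K\ge e^{-6\lambda K}a\ge e^{-15}a$ and $R^2\le na/\lambda^2=a\tau^2/\Lambda^2$.

\emph{A path which avoids all bumps.} Add $\min\{t/\tau,1\}\sum_iz_i$ to both $x_t^0$ and $y_t^0$. Then $\psi$ vanishes along the resulting sequence $\yb$. For $t<\tau$ this follows from~\eqref{eq:inactive}, and for $t\ge\tau$ it holds because every $e_{i,k}$ is zero. Therefore
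\[
J^T(x_0)\le Q^0+\tfrac12(\tau^{-1}+\sigma T)R^2\le Q^0+3a\tau/\Lambda^2\le2/\tau .
\]

\emph{Near-optimal paths stay close to $\yb^0$.} Since $a\tau^2=w^2/64$ and $w\ge1/(60n)$, the hypothesis $\eps\le cn^{-2}$ gives $\eps J^T(x_0)\le a\tau/\Lambda^2$ for $c$ small enough. Let $\xb$ be $\eps$-optimal and let $y_t$ be the proximal point of $x_t$. Expanding the quadratic $Q$ about its minimizer in~\eqref{eq:lift}, we obtain
\begin{equation}\label{eq:budget}
Q(\xb-\xb^0,\yb-\yb^0)+\sum_{t=1}^T\psi(y_t)\le\frac{4a\tau}{\Lambda^2}.
\end{equation}
By Cauchy--Schwarz, for all $t\le T$,
\[
\|y_t-y_t^0\|^2\le2(t+1)\,Q(\xb-\xb^0,\yb-\yb^0)\le48a\tau^2/\Lambda^2\le w^2/\Lambda^2 .
\]

\emph{The unrevealed bumps must be crossed.} Apply Lemma~\ref{lem:info} with $H=T$. Let $i\in I$ and $t_i\le t\le t_i+w\tau/\Lambda$. By~\eqref{eq:base}, $|u_t-u_{t_i}|\le w/\Lambda$. Hence $\operatorname{dist}(y_t,B_i)\le2w/\Lambda$ and $D_i(y_t)\le64a/\Lambda^2$. For $\eta$ small, \eqref{eq:prox} gives $e_{i,K}(y_t)\ge\frac12$. For $\Lambda$ large it follows that
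\[
\psi(y_t)\ge\tfrac12a_K-64a/\Lambda^2\ge\tfrac14e^{-15}a .
\]
These ranges of $t$ are disjoint, and each contains at least $w\tau/\Lambda=h/(30\Lambda)$ integers. Together they contain at least $\tau/(120\Lambda)$ integers, so
\[
\sum_t\psi(y_t)\ge\frac{e^{-15}a\tau}{480\Lambda}.
\]
For $\Lambda=2000e^{15}$ this contradicts~\eqref{eq:budget}. A successful planner therefore needs more than $nK/4\ge\tau\sqrt n/(2\Lambda)$ queries.
\end{proof}

\end{document}
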